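\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{The geometric law at the first detection of a branching epidemic:\\ universality and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the standard $SIR$ epidemic in a large population, the number of infectious individuals at the first detection is geometric. We show that this law is universal for large outbreaks. Consider a single-type branching epidemic in which individuals infect and are detected at random, age-dependent rates, dominated by an exponentially decaying envelope with a finite third moment. Given detection, the number of individuals in any stage of infection covered by this envelope is within total variation distance $CM^{-\gamma}$ of a geometric law with explicit mean $M$. The bound is uniform in the detection rate and in the reproduction number $R_0$, over compact ranges that start slightly below $1$. For compact ranges above $1$ it also holds for the cumulative number of cases.

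Exact geometricity, in contrast, is rigid. Suppose that infectivity and duration are bounded, that detection is proportional to infectivity, and that all infected individuals are counted. If the count is geometric on a set of rates of positive measure, then the mean infectivity profile is that of a standard $SIR$ epidemic. This excludes almost surely positive latent periods, and among deterministic infectivity functions it is only the constant ones that give a geometric law.
\end{abstract}

\section{Introduction}

\subsection{Epidemiological motivation for the paper}

When the first case of an outbreak is found, one needs to know how many other cases there are. Trapman and Bootsma \cite{TB} answered this for the standard $SIR$ epidemic with a constant per capita detection rate. In the large population limit, the number of infectious individuals at the first detection is geometric, whatever the law of the infectious period. A single parameter therefore gives the whole prediction, and only that parameter can be estimated from such counts.

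Real infections have latent periods. Their infectivity changes with time and differs between hosts, and a host is often easiest to detect after the peak of its infectivity. Trapman and Bootsma put forward the idea that the geometric law might survive when detection stays proportional to infectivity. They reported simulations against it, and asked for which $SEIR$ models and for which deterministic infectivity functions it does hold. Czuppon et al.\ \cite{Czu} later simulated the cumulative number of cases in a model with age-dependent infectivity and detection. They found it to look geometric and left open whether it is. We show that the law is a good approximation in great generality, and that for infections of bounded duration it is rarely exact.

\subsection{The stochastic processes}

We work throughout with the branching process that describes the start of an epidemic in a large, randomly mixing population \cite{BD}. At age of infection $a$, an individual infects others at rate $\lambda b(a)$ and is detected at rate $\delta d(a)$. The functions $b$ and $d$ are random and may depend on each other in any way. We assume that both are at most $He^{-\kappa a}$, with $\E H^3<\infty$.

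Our main result, Theorem \ref{thm:main}, concerns the number of individuals in a given stage at the first detection, for instance the latent, the infectious or the test-positive ones. If the stage ends within the same envelope, this number is geometric up to an error $CM^{-\gamma}$ in total variation, where $M$ is explicit. The constants do not depend on $\delta$, nor on $\lambda$ in a compact range, and that range may contain the critical value. One formula thus covers slightly subcritical, critical and supercritical outbreaks. Cumulative counts are covered when $R_0$ stays away from $1$ and above it.

The second result, Theorem \ref{thm:rigid}, addresses the questions of \cite{TB} for infections of bounded duration and bounded infectivity, outside a Lebesgue null set of rates $(\lambda,\delta)$. No $SEIR$ model with an almost surely positive latent period gives an exactly geometric law, and a deterministic infectivity function does so only if it is constant.

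The link with queueing theory is the starting point for the first result. If time is measured by the total infectivity spent, the epidemic is an $M/G/1$ queue whose server is shared in proportion to $b$. The queue length depends on this discipline, but the workload does not, and at the first detection the workload is a geometric sum. We show that the number of cases is close to a multiple of the workload. A separate Fourier estimate turns this into a statement about the individual probabilities.

\subsection{Earlier work}

The result of \cite{TB} rests on the transient law of the processor sharing queue \cite{Kit,KZB}. Lambert and Trapman \cite{LT} explained it through the contour process of the infection tree, and also described the ages at detection. Both arguments need constant infectivity. Lef\`evre and Picard \cite{LP} treat the classical $SIR$ model in a finite population. Parnell et al.\ \cite{Par} proposed the rule of thumb that the mean prevalence at discovery is the growth rate divided by the sampling rate. The calculations for varying infectivity in \cite{Czu,LZJ} replace the epidemic by a mean trajectory.

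Exponential limits in the sense of weak convergence are to be expected in two special regimes. For fixed $R_0>1$ and $\delta\to0$ they are suggested by Nerman's law of large numbers \cite{Ner}. For stationary queues in heavy traffic, Grishechkin \cite{Gri} studied weighted processor sharing by means of branching processes. What Theorem \ref{thm:main} adds is approximation in total variation, a rate, and uniformity through the critical point, for general detection profiles.

Some of our tools are standard. The workload formula is classical \cite{Tak}, Lemma \ref{lem:ren} is a form of the exponential renewal theorem \cite{Sto}, and martingale decompositions like (\ref{eq:mart}) are common in the fluctuation theory of branching processes \cite{IKM}.

\subsection{Outline of the paper}

Section \ref{sec:def} defines the model. Section \ref{sec:main} states and proves the approximation theorem, and Section \ref{sec:rigid} treats exact geometricity. Section \ref{sec:appl} gives applications, and Section \ref{sec:lim} describes what remains open.

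\section{Definitions and notation}\label{sec:def}

Geometric laws live on $\{1,2,\dots\}$. Functions of age or time vanish on $(-\infty,0)$ unless stated otherwise, and $*$ denotes convolution.

\subsection{The branching epidemic with detections}

A \emph{life history} is a triple $(b,d,\chi)$ of jointly measurable random functions of age, with $b,d\ge0$ and $\chi\in\{0,1\}$. Infected individuals have independent life histories with a common law. Given its life history, an individual causes infections and detections at the points of independent Poisson processes with rates $\lambda b(a)$ and $\delta d(a)$, where $\lambda,\delta>0$. It is counted at age $a$ if $\chi(a)=1$. One individual is infected at time $0$. Detections do not affect the epidemic, and $D\le\infty$ is the time of the first one.

\medskip\noindent\textbf{Assumption A.} The functions $\E b$, $\E d$ and $\E\chi$ are not almost everywhere zero. There are $\kappa>0$ and a random variable $H\ge1$ with $\E H^3<\infty$ such that $b(a),d(a)\le He^{-\kappa a}$ for all $a\geq0$.

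\medskip
This includes all single-type models with finitely many transient stages, constant rates in each stage, and stage durations with exponential tails. It allows the infectivity to be multiplied by an independent gamma variable, as in models of superspreading.

Let $t_i$ be the infection time of individual $i$. For a function $\varphi$ determined by the life history, put
\[
Z^\varphi_t=\sum_i\varphi_i(t-t_i),\qquad \hat\varphi(z)=\E\int_0^\infty e^{-za}\varphi(a)\,da .
\]
Let $w(a)=\int_a^\infty b$ for $a\ge0$, let $A=w(0)$ and $m=\E b$, and write
\[
X_t=Z^\chi_t,\qquad Y_t=Z^b_t,\qquad W_t=Z^w_t .
\]
Our subject is the law of $X_D$ given $D<\infty$. The $\sigma$-field $\mathcal F_t$ contains the infections and detections up to time $t$, and the complete life histories of those infected by then.

We have $R_0=\lambda\E A$. Put $\lambda_c=1/\E A$ and $\lambda_*=1/\hat b(-\kappa/2)<\lambda_c$. For $\lambda\ge\lambda_*$ the growth rate $\alpha\ge-\kappa/2$ is defined by $\lambda\hat b(\alpha)=1$. We call $I=[\lambda_1,\lambda_2]$ an \emph{admissible range} in either of two cases:
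\begin{itemize}
\item[(i)] $\lambda_1\ge\lambda_*$, and $\chi(a)\le He^{-\kappa a}$ for all $a\geq0$;
\item[(ii)] $\lambda_1>\lambda_c$, and $\chi$ is arbitrary.
\end{itemize}
The cumulative count $\chi\equiv1$ belongs to case (ii).

\subsection{The queue and the parameter of the geometric law}

Suppose for a moment that $d=b$. In the clock $\int_0^tY$, infections and detections are Poisson processes with rates $\lambda$ and $\delta$, independent of the life histories. The process $W$ decreases at unit speed and jumps by a copy of $A$ at each infection. It is thus the workload of an $M/G/1$ queue during a busy period.

For general $d$ we compare with proportional detection at the rate
\[
\delta_*=\delta\,\hat d(\alpha)/\hat b(\alpha).
\]
Let $\beta(z)=\E e^{-zA}$, $S(z)=(1-\beta(z))/z$ and $\Psi(z)=z-\lambda(1-\beta(z))$. Let $\theta$ be the unique positive root of $\Psi(\theta)=\delta_*$, and put
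\begin{equation}\label{eq:par}
p=\frac{\delta_*}{\theta}=1-\lambda S(\theta),\qquad h=1-\beta(\theta),\qquad
\nu=\frac{\E A}{h}-\frac1\theta,\qquad M=\frac{\hat\chi(\alpha)}{\hat w(\alpha)}\,\frac{\nu}{p}.
\end{equation}
Here $p$ is the parameter found in \cite{TB} for an $SIR$ epidemic with infectious period $A$ and detection rate $\delta_*$.

The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve positive constants that depend only on the law of the life history and on $I$. As a function of $\theta\in(0,\infty)$, $\nu$ is continuous and positive, with finite positive limits at both ends. Hence $M\asymp1/p$. For $\lambda\in I$, we have $M\to\infty$ exactly when $\delta\to0$ and $\liminf R_0\ge1$.

\subsection{Two facts from renewal theory}

The mean $z(t)=\E Z_t^\varphi$ solves $z=\E\varphi+\lambda m*z$. More generally, the locally bounded solution of $z=f+\lambda m*z$ is $z=f+\lambda(\E Y)*f$.

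\begin{lemma}\label{lem:ren}
Let $I$ be admissible. There is $\gamma_0\in(0,\kappa/4)$, with $\gamma_0<\alpha(\lambda_1)/2$ in case (ii), with the following property. If $|f(a)|\le e^{-\kappa a}$, or in case (ii) merely $|f|\le1$, then uniformly in $\lambda\in I$ the solution of $z=f+\lambda m*z$ satisfies
\[
z(t)=\frac{\hat f(\alpha)}{-\lambda\hat b'(\alpha)}\,e^{\alpha t}+O\big(e^{(\alpha-\gamma_0)t}\big).
\]
\end{lemma}

\begin{proof}
Since $\lambda m(a)e^{-\alpha a}$ is a probability density, the only zero of $1-\lambda\hat b$ with real part at least $\alpha$ is the simple zero $\alpha$. By the Riemann--Lebesgue lemma and compactness of $I$, we can choose $\gamma_0$ so that there is no other zero with real part at least $\alpha-\gamma_0$, and so that $|1-\lambda\hat b|\ge c$ on the line $\re z=\alpha-\gamma_0$. The transform of $z-f$ is $\lambda\hat b\hat f/(1-\lambda\hat b)$. Both $\hat b$ and $\hat f$ have bounded $L^2$ norms on that line. Move the inversion contour there.
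\end{proof}

We speak of the \emph{slow regime} if $\alpha\le\gamma_0/2$ and of the \emph{fast regime} otherwise. The slow regime occurs only in case (i).

The second fact is elementary.

\medskip\noindent\textbf{(P)} Let $f_1,f_2\ge0$ be bounded and not almost everywhere zero, with $f_1$ integrable. Then $f_1^{*j}*f_2$ is continuous for $j\geq1$, and for suitable $j$ it is positive on an interval of any prescribed length.

\medskip\noindent
Indeed, $f_1*f_1$ and $f_1*f_2$ are continuous and positive on intervals, and the lengths of such intervals add under convolution.

\section{The size at first detection is nearly geometric}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption A hold and let $I$ be an admissible range. There are $C,\gamma>0$ such that, for all $\lambda\in I$ and all $\delta>0$ with $M\ge1$,
\[
\sum_{k\ge0}\Big|\Prob(X_D=k\mid D<\infty)-\frac1M\Big(1-\frac1M\Big)^{k-1}\ind(k\ge1)\Big|\le CM^{-\gamma}.
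\]
\end{theorem}

Since $M\asymp1/p$, we may assume that $p$ is smaller than a fixed constant, at most $1/2$. Put $L=(2/\kappa)\log(1/p)$. Until Section \ref{sec:gen}, detections occur at rate $\delta Y_t$, so that $\delta_*=\delta$. For any nonnegative adapted process $f$ that is continuous across the jump of the detection process,
\[
\E[f_D;D<\infty]=\delta\int_0^\infty\E[Y_tf_t;D>t]\,dt .
\]
The same formula holds for every nonnegative function $f_t$ of the variables $Z^\varphi_t$, since almost surely no infection coincides with $D$.

\subsection{The workload at the first detection}

Define
\[
q(z)=\frac{\Psi(z)-\delta}{z-\theta}=1-\lambda\,\E\int_0^Ae^{-\theta(A-x)-zx}\,dx,\qquad\text{so that } q(0)=p.
\]

\begin{lemma}\label{lem:work}
We have $\Prob(D<\infty)=h$. Given $D<\infty$, $W_D$ is distributed as $\xi_1+\dots+\xi_N$. Here $N$ is geometric with mean $1/p$, and the $\xi_j$ are i.i.d., independent of $N$, with mean $\nu$ and $\E\xi_j^2\lesssim1$.
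\end{lemma}

\begin{proof}
For $z\ge0$ the process $e^{-zW_t}\ind(D>t)$ has drift $(\Psi(z)-\delta)Y_te^{-zW_t}\ind(D>t)$. On $\{D=\infty\}$ we have $\int_0^\infty Y<\infty$ almost surely, so there are finitely many infections and $W_t\to0$. Hence
\[
\Prob(D=\infty)-\beta(z)=\delta^{-1}(\Psi(z)-\delta)\,\E[e^{-zW_D};D<\infty].
\]
Taking $z=\theta$ gives the first claim. For other $z$ we obtain
\[
\E[e^{-zW_D};D<\infty]=\frac\delta\lambda\,\frac{1-q(z)}{q(z)}=\frac\delta\lambda\sum_{n\ge1}(1-q(z))^n .
\]
Now $(1-q(z))/(1-p)$ is the Laplace transform of the density proportional to $\E[e^{-\theta(A-x)};A>x]$. This density has mean $\nu$ and second moment at most $\lambda\E A^3$.
\end{proof}

From $\theta=\delta+\lambda h$ and $p\le1/2$ we get $\theta\le2\lambda_2$ and $\delta\le\lambda_2$. It follows that
\begin{equation}\label{eq:basic}
h\asymp\delta/p,\qquad q(z)\ge p+cz\quad(0\le z\le3\lambda_2),\qquad
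\E\sum_{i:\,t_i<D}H_i=\Big(1+\frac{\lambda h}\delta\Big)\E H=\frac{\E H}p.
\end{equation}
Since $p\ge1-R_0$, we also have $\alpha\ge-Cp$. In the fast regime $R_0\ge1+c$, so $\lambda S(\theta)<1$ forces $\theta\ge c$. There $\delta\asymp p$ and $h\asymp1$.

\subsection{The duration of the undetected phase}

Let $\tau\le\infty$ be the supremum of the times of all infections and detections. Note that $\Prob(\tau>t\mid\mathcal F_t)=1-e^{-(\lambda+\delta)W_t}\asymp\min(1,W_t)$.

\begin{lemma}\label{lem:dur}
We have $\E\min(\tau,D)\lesssim L^2$. In the fast regime, with $t_\delta=\alpha^{-1}\log(1/\delta)$, we have $\Prob(t<D<\infty)\lesssim e^{-c(t-t_\delta)}$ for $t\ge t_\delta$.
\end{lemma}

\begin{proof}
For $t\ge0$ put
\[
u_0(t)=\delta+\lambda\big(1-\Prob(\tau\le t,D=\infty)\big),\qquad u_1(t)=\delta+\lambda\Prob(D\le t).
\]
For $t<0$ put $u_0(t)=\delta+\lambda$ and $u_1(t)=0$. Then $u_0$ decreases to $\theta$, $u_1$ increases to $\theta$, and $u_0(t)-u_1(t)=\lambda\Prob(\min(\tau,D)>t)$ for $t\geq0$. By conditioning on the index case, both functions solve
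\begin{equation}\label{eq:u}
u(t)=\delta+\lambda\,\E\Big[1-\exp\Big(-\int_0^\infty b(a)u(t-a)\,da\Big)\Big],\qquad t\ge0 .
\end{equation}
Compare the exponent with $Au(t)$. This gives
\begin{equation}\label{eq:star}
q(u(t))\,|u(t)-\theta|=|\Psi(u(t))-\delta|\le\lambda\int_0^\infty m(a)|u(t)-u(t-a)|\,da .
\end{equation}

For $x\in\{p,2p,4p,\dots\}$ let $J_x=\{t\ge0:x\le p+u(t)<2x\}$. These sets are intervals, and $O(L)$ of them are nonempty. The first $L$ time units of $J_x$ contribute $O(L)$ to $\int|u-\theta|$. Let $[t',t'']$ lie in the rest of $J_x$. By monotonicity,
\[
\int_{t'}^{t''}|u(t)-u(t-a)|\,dt\le a\,|u(t'')-u(t'-a)| .
\]
The right side is at most $ax$ for $a<L$, and it is $O(a)$ for all $a$. Since $\int_L^\infty am(a)\,da\lesssim p$, (\ref{eq:basic}) and (\ref{eq:star}) give $x\int_{t'}^{t''}|u-\theta|\lesssim x+p\le 2x$. Summing over $x$ gives $\int_0^\infty|u-\theta|\lesssim L^2$ for both functions, which proves the first claim.

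In the fast regime, the solution of $z=1+\lambda m*z$ satisfies $z(t)\asymp e^{\alpha t}$. Inserting $x-x^2/2\le1-e^{-x}\le x$ into (\ref{eq:u}) gives first $u_1\le\delta z$ and then $u_1(t)\ge\delta z(t)-C\delta^2e^{2\alpha t}$. Choose $t\le t_\delta$ such that $\delta e^{\alpha t}$ is a small constant. We conclude that $u_1(t_\delta)\ge c$.

Put $y=\theta-u_1$, so that $y(t)=\lambda\Prob(t<D<\infty)$ for $t\ge0$. By (\ref{eq:star}),
\[
c\,y(t)\le\int_0^\infty m(a)\big(y(t-a)-y(t)\big)da,\qquad t\ge t_\delta .
\]
For $0<\eta<\kappa/2$, the integral $V=\int_{t_\delta}^{t''}e^{\eta(t-t_\delta)}y(t)\,dt$ therefore satisfies
\[
cV\le V\int_0^\infty m(a)(e^{\eta a}-1)\,da+C.
\]
For small $\eta$ this gives $V\lesssim1$, uniformly in $t''$. Since $y$ is bounded and nonincreasing, the second claim follows.
\end{proof}

\subsection{From the workload to the number of cases}

Let $z(t)=\E Z_t^\varphi$ and $\zeta=\varphi+\lambda b*z$, so that $\E\zeta=z$. Summing over individuals gives
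\begin{equation}\label{eq:mart}
Z^\varphi_t=\sum_i\zeta_i(t-t_i)-\lambda\int_0^tY_r\,z(t-r)\,dr .
\end{equation}
The integral is the compensator of the sum over all individuals other than the index case. For fixed $t$, the right side is thus the terminal value of a martingale. Stopping this martingale at $D$ yields
\begin{equation}\label{eq:var}
\E[(Z^\varphi_t)^2;D>t]\le\E\zeta(t)^2+\lambda\int_0^t\E\zeta(t-r)^2\,\E[Y_r;D>r]\,dr .
\end{equation}
If all restrictions on $D$ are removed, there is equality.

\begin{lemma}\label{lem:ssc}
There are $\gamma_1\in(0,1/2]$ and a deterministic $t_1=t_1(\lambda,\delta)$, equal to $\infty$ in the slow regime, such that $\Prob(t_1<D<\infty)\lesssim hp^{\gamma_1}$ and the following holds. If $\hat\varphi(\alpha)=0$ and $|\varphi(a)|\lesssim He^{-\kappa a}$, or in case (ii) merely $|\varphi|\lesssim H$, then
\[
\int_0^{t_1}\E[(Z_t^\varphi)^2;D>t]\,dt\lesssim p^{2\gamma_1-2}.
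\]
\end{lemma}

\begin{proof}
In the slow regime, Lemma \ref{lem:ren} gives $|\zeta(t)|\lesssim He^{-\gamma_0t/2}$. By (\ref{eq:var}), the integral over $[0,\infty)$ is $O(1+\lambda h/\delta)=O(1/p)$.

In the fast regime put $\eta=\gamma_0/8$, so that $2(\alpha-\eta)\ge\alpha+2\eta$. Then $|\zeta(t)|\lesssim He^{(\alpha-\eta)t}$ and $\E Y_r\lesssim e^{\alpha r}$. Hence $\E(Z_t^\varphi)^2\lesssim e^{2(\alpha-\eta)t}$. Take $t_1=(1+\sigma)t_\delta$ with $\sigma=\eta/\alpha(\lambda_2)$. The integral is then $O(\delta^{-2(1-\sigma^2)})$, and Lemma \ref{lem:dur} gives $\Prob(t_1<D<\infty)\lesssim\delta^{c}$. Finally, $\delta\asymp p$ and $h\asymp1$.
\end{proof}

Let $G$ be geometric with mean $M$, and put $U(\varepsilon)=\E[e^{i\varepsilon X_D}\mid D<\infty]$.

\begin{lemma}\label{lem:low}
For real $\varepsilon$, we have $|U(\varepsilon)-\E e^{i\varepsilon G}|\lesssim p^{\gamma_1}+|\varepsilon|p^{\gamma_1-1}$.
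\end{lemma}

\begin{proof}
Put $c_b=\hat b(\alpha)/\hat w(\alpha)$ and $c_\chi=\hat\chi(\alpha)/\hat w(\alpha)$. Lemma \ref{lem:ssc} applies to $Y-c_bW$ and to $X-c_\chi W$. Pointwise,
\[
Y^2\le2c_bYW+(Y-c_bW)^2 .
\]
By Lemma \ref{lem:work}, $\int_0^\infty\E[Y_tW_t;D>t]\,dt=h\nu/(p\delta)\lesssim p^{-2}$. Hence $\int_0^{t_1}\E[Y_t^2;D>t]\,dt\lesssim p^{-2}$, and the Cauchy--Schwarz inequality gives
\[
\E\big[|X_D-c_\chi W_D|;D\le t_1,\ D<\infty\big]=\delta\int_0^{t_1}\E\big[Y_t|X_t-c_\chi W_t|;D>t\big]dt\lesssim\delta p^{\gamma_1-2}\asymp hp^{\gamma_1-1}.
\]
Next, $\E|\xi_1+\dots+\xi_N-\nu N|\lesssim p^{-1/2}$. If $N$ and $G$ are obtained by rounding up multiples of the same exponential variable, then $\E|c_\chi\nu N-G|\lesssim1$. Combine these three estimates with the bound on $\Prob(t_1<D<\infty)$.
\end{proof}

\subsection{Smoothness of the distribution}

Lemma \ref{lem:low} says nothing about the law of $X_D$ on the scale of single individuals. The next lemma does.

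\begin{lemma}\label{lem:high}
For $p\le|\varepsilon|\le\pi$, we have $|U(\varepsilon)|\lesssim L^2p/|\varepsilon|$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$ and $s=e^{i\varepsilon}$. Define
\[
v(t)=\delta+\lambda\big(1-\E[s^{X_t};D>t]\big),\qquad u=\re v,\qquad g(t)=\E[Y_ts^{X_t};D>t].
\]
Since $U(\varepsilon)=(\delta/h)\int_0^\infty g$, we must show that $\int_0^\infty|g|\lesssim L^2/\varepsilon$. Conditioning on the index case gives
\[
v=\delta+\lambda\E[1-s^{\chi}e^{-b*v}],\qquad g=\E[s^\chi e^{-b*v}(b+\lambda b*g)].
\]
Put $\mathcal Nf=\lambda\E[1-e^{-b*f}]$ and $\mathcal Kf=\lambda\E[e^{-b*u}\,b*f]$. Then $0\le u\lesssim1$ and
\begin{equation}\label{eq:ineq}
u\ge\mathcal Nu,\qquad|g|\le m+\mathcal K|g|,\qquad u(t)\ge\tfrac\lambda2\,\E[1-\cos\varepsilon X_t].
\end{equation}
Write $\alpha_0=\max(\alpha,0)$. Then $|g(t)|\le\E Y_t\lesssim e^{\alpha_0t}$. Since $R_0\ge1-p$, we can fix constants $L_0,c_1>0$ such that
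\begin{equation}\label{eq:L0}
\lambda\int_0^{L_0}m(a)e^{\kappa a/2}\,da\ge1+2c_1 .
\end{equation}

\smallskip\emph{Step 1. There is $t_0\ge L_0$ such that, with $\varrho=\varepsilon e^{\alpha_0t_0}$,}
\begin{equation}\label{eq:window}
\varrho\lesssim1,\qquad\int_0^{t_0}|g|\lesssim1/\varepsilon,\qquad u\gtrsim\varrho\ \text{ on }[t_0-L_0,t_0].
\end{equation}
Let $n(t)=\int_0^te^{\alpha_0r}dr$ and $\mu_j(t)=\E X_t^j$. For $t\le1/p$ we have $e^{\alpha t}\asymp e^{\alpha_0t}$, because $\alpha\ge-Cp$. By Lemma \ref{lem:ren}, $\mu_1(t)$ and $\E Y_t$ are of exact order $e^{\alpha t}$ beyond a constant time $t_*\ge1$. The equality case of (\ref{eq:var}) then gives
\[
\mu_2(t)\ge\lambda\int_0^t\mu_1(t-r)^2\,\E Y_r\,dr\gtrsim e^{\alpha_0t}n(t),\qquad3t_*\le t\le1/p .
\]
Given the life history of the index case, $X_t-\chi(t)$ is compound Poisson with cumulants $\lambda b*\mu_j(t)$. With $\zeta=\chi+\lambda b*\mu_1\lesssim He^{\alpha_0t}$, this gives
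\[
\mu_2=\E\zeta^2+\lambda m*\mu_2,\qquad\mu_3=\E\zeta^3+3\lambda\E[\zeta\cdot(b*\mu_2)]+\lambda m*\mu_3 .
\]
Solving these in turn, we find $\mu_2\lesssim e^{\alpha_0t}(1+n)$ and $\mu_3\lesssim e^{\alpha_0t}(1+n)^2$. Since $1-\cos x\ge x^2/2-|x|^3/6$, it follows from (\ref{eq:ineq}) that
\[
u(t)\ge\varepsilon^2e^{\alpha_0t}n(t)\,\big(c-C\varepsilon n(t)\big),\qquad3t_*\le t\le1/p.
\]
Define $t_0$ by $\varepsilon n(t_0)=c_0$, for a small constant $c_0<1$. Then $t_0\le1/p$ and $\varrho=\varepsilon+\alpha_0c_0$. If $\varepsilon$ is below a suitable constant $\varepsilon_0$, then $t_0\ge3t_*+L_0$ and (\ref{eq:window}) follows.

For $\varepsilon\ge\varepsilon_0$ we argue differently. By (\ref{eq:ineq}), $u(t)\gtrsim\Prob(X_t=1)\ge f_2(t)$, where $f_2=\E[e^{-\lambda_2A}\chi]$. Since $u$ is bounded, also $u\ge\mathcal Nu\ge f_1*u$, where $f_1=\lambda_1\E[e^{-CA}b]$. So $u\gtrsim f_1^{*j}*f_2$ for each $j$. By (P), (\ref{eq:window}) holds with a constant $t_0$.

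\smallskip\emph{Step 2. We have $|g|\lesssim u/\varepsilon$ on $[t_0,\infty)$.}
Let
\[
f(t)=c_2\varrho\,e^{-\kappa(t-t_0)/2}\,\ind(t\ge t_0-L_0).
\]
If the constant $c_2$ is small, then $f\le u$ on $[0,t_0]$ by (\ref{eq:window}). By (\ref{eq:L0}) and $1-e^{-x}\ge x-x^2/2$, we then also have $\mathcal Nf\ge(1+c_1)f$ on $[t_0,\infty)$. Concavity of $1-e^{-x}$ gives $\mathcal Nu\ge\mathcal Nf+\mathcal K(u-f)$.

Write $\mathcal K_0f_1=\mathcal K(f_1\ind_{[t_0,\infty)})$. On $[t_0,\infty)$ we have obtained
\[
u-f\ge\mathcal K_0(u-f)+c_1f .
\]
On the same interval, $m(a)\lesssim e^{-\kappa a}$ and (\ref{eq:ineq}) give
\[
|g|\le\mathcal K_0|g|+Ce^{\alpha_0t_0}e^{-\kappa(t-t_0)}\le\mathcal K_0|g|+C'f/\varepsilon .
\]
The operator $\mathcal K_0$ is a Volterra operator with a bounded nonnegative kernel. Hence $|g|\lesssim(u-f)/\varepsilon\le u/\varepsilon$.

\smallskip\emph{Step 3. Integration.}
Put $t_2=t_0+L$. Steps 1 and 2 give $\int_0^{t_2}|g|\lesssim L/\varepsilon$. For $r>0$, let $Y^r(a)$ be the total infectivity at time $r+a$ of those infected by time $r$. Conditioning on $\mathcal F_r$ gives
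\[
|g(r+t_2)|\le\E\Big[e^{-\int_0^{t_2}Y^r(a)u(t_2-a)\,da}\Big(Y^r(t_2)+\lambda\int_0^{t_2}Y^r(a)|g(t_2-a)|\,da\Big);D>r\Big].
\]
Put $V=\int_0^LY^r(a)u(t_2-a)\,da\lesssim W_r$. By Step 2, the range $a\le L$ of the last integral contributes at most a constant times
\[
\varepsilon^{-1}\E[Ve^{-V};D>r]\lesssim\varepsilon^{-1}\Prob(\min(\tau,D)>r).
\]
By Lemma \ref{lem:dur}, the integral of this over $r$ is $O(L^2/\varepsilon)$.

In the remaining terms we bound the exponential by $1$ and use $|g|\lesssim1/\varepsilon$ on $[0,t_0]$. Their integral over $r$ is at most a constant times $\varepsilon^{-1}e^{-\kappa L}\,\E\sum_{t_i<D}H_i$. This is $O(p/\varepsilon)$ by (\ref{eq:basic}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} for proportional detection}

Let $\Delta_k=\Prob(G=k)-\Prob(X_D=k\mid D<\infty)$ and $\varepsilon_1=p^{1-\gamma_1/2}$. Use Lemma \ref{lem:low} for $|\varepsilon|\le\varepsilon_1$. For $\varepsilon_1<|\varepsilon|\le\pi$ use Lemma \ref{lem:high} and $|\E e^{i\varepsilon G}|\lesssim p/|\varepsilon|$. Parseval's identity gives
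\[
\sum_k\Delta_k^2\lesssim\varepsilon_1p^{\gamma_1}+L^4p^2/\varepsilon_1\lesssim L^4p^{1+\gamma_1/2}.
\]
With $k_0=\lceil M\log(1/p)\rceil$ we conclude that
\[
\tfrac12\sum_k|\Delta_k|=\sum_k\max(\Delta_k,0)\le\Big(k_0\sum_k\Delta_k^2\Big)^{1/2}+\Prob(G>k_0)\lesssim L^{5/2}p^{\gamma_1/4}.
\]

\subsection{General detection profiles}\label{sec:gen}

Take a unit rate Poisson process in the positive quadrant. Let $D$ be the time of its first point under the graph of $\delta Z_t^d$, and $D_*$ the time of its first point under the graph of $\delta_*Y_t$. The preceding results apply to $D_*$, with $\tau$ and $t_1$ defined accordingly. It suffices to prove that
\begin{equation}\label{eq:couple}
\Prob(D\ne D_*)\lesssim hLp^{\gamma_1},
\end{equation}
since the two conditional laws then differ by $O(Lp^{\gamma_1})$ in total variation.

The two rates differ by $\delta Z_t^\varphi$, where $\varphi=d-(\delta_*/\delta)b$. By the choice of $\delta_*$ we have $\hat\varphi(\alpha)=0$. Moreover,
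\[
\Prob\big(D\ne D_*,\ \min(D,D_*)\le t_1\big)\le\delta\,\E\int_0^{\min(t_1,D_*)}|Z_t^\varphi|\,dt .
\]
By the Cauchy--Schwarz inequality and Lemmas \ref{lem:dur} and \ref{lem:ssc}, the times before $\tau+L$ contribute $O(\delta Lp^{\gamma_1-1})$. Later times contribute at most $C\delta e^{-\kappa L}\,\E\sum_{t_i<D_*}H_i\lesssim\delta p$. Since $\delta\asymp\delta_*\asymp hp$, this proves (\ref{eq:couple}) in the slow regime, where $t_1=\infty$.

In the fast regime we must add $\Prob(t_1<D_*<\infty)\lesssim hp^{\gamma_1}$ and $\Prob(D<\infty,D_*=\infty)$. Summing over generations bounds the last probability by
\[
C\delta\,\E\Big[\sum_iH_i;D_*=\infty\Big]=C\delta\,\E[He^{-\theta A}]\sum_{n\ge0}\big(\lambda\E[Ae^{-\theta A}]\big)^n\lesssim\frac{\delta}{q(\theta)}\lesssim hp .
\]
Theorem \ref{thm:main} follows, with any $\gamma<\gamma_1/4$.\qed

\section{A special case: exact geometricity for bounded durations}\label{sec:rigid}

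We now take the setting of the questions in \cite{TB}. An infection lasts for a random time $T>0$, all infected individuals are counted, and detection is proportional to infectivity. That is, $\chi=\ind_{[0,T)}$, $b$ vanishes on $[T,\infty)$, $d=b$ and $\E A>0$.

\begin{theorem}\label{thm:rigid}
In this setting, suppose that $T$ and $b$ are bounded by constants. Let $\mathcal G$ be the set of $(\lambda,\delta)\in(0,\infty)^2$ for which $X_D$ given $D<\infty$ is geometric, with any parameter. Then $\mathcal G$ is either a Lebesgue null set or all of $(0,\infty)^2$.
\begin{itemize}
\item[(a)] If $\mathcal G$ is not null, there is $c>0$ such that $\E b(a)=c\,\Prob(A>ca)$ for almost every $a$.
\item[(b)] Let $b(a)=b_0(a)\ind(a<T)$ with $b_0$ deterministic and measurable. Then $\mathcal G$ is not null if and only if $b_0$ is almost everywhere constant on $[0,\operatorname{ess\,sup}T)$.
\end{itemize}
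\end{theorem}

The right side in (a) is the mean infectivity of the $SIR$ epidemic with infectivity $c$ and infectious period $A/c$.

\begin{corollary}
Consider an $SEIR$ epidemic with bounded, possibly dependent, latent and infectious periods, in which the latent period is almost surely positive. For almost every $(\lambda,\delta)$, the number of latent and infectious individuals at the first detection is not geometric.
\end{corollary}

Indeed, here $\E b(a)\to0$ as $a\downarrow0$, which contradicts (a).

We begin the proof of the theorem with the dichotomy. Put $P_k=\Prob(X_D=k,D<\infty)$. In the clock of the queue, a decomposition according to the number $n$ of infections before detection gives
\begin{equation}\label{eq:series}
P_k=\delta\sum_{n\ge k-1}\lambda^n\int_0^\infty e^{-(\lambda+\delta)t}\phi_{k,n}(t)\,dt,\qquad0\le\phi_{k,n}(t)\le t^n/n!,
\end{equation}
where $\phi_{k,n}$ does not depend on $(\lambda,\delta)$. So $P_k$ is real analytic in $(\lambda,\delta)$, and $P_1>0$. The set $\mathcal G$ is the common zero set of the functions $P_{k+1}P_1-P_kP_2$. It is therefore null or everything.

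From now on assume that $\mathcal G=(0,\infty)^2$, and choose the unit of time so that $T\le1$. The idea for (a) is as follows. The tail of $X_D$ can be computed from a solution of the generating function equation that stays close to $1$. For a geometric law, the tail determines the total mass $h$. This forces the survival probability of the epidemic to be a single-valued analytic function of its growth rate, which is very restrictive.

\subsection{The critical solution}

Fix $\lambda>\lambda_c$ with $0<\alpha<\gamma_0/2$, where $\gamma_0$ belongs to an admissible range around $\lambda_c$. Constants may now depend on $\lambda$. For real $x,y$ let
\[
F(t)=\E[e^{xX_t+yY_t};D>t],\qquad v=\delta+\lambda(1-F).
\]
Then
\begin{equation}\label{eq:F}
v=\delta+\lambda(1-\E e^{\Xi}),\qquad\Xi=x\chi+yb-b*v .
\end{equation}
Monotone iteration over generations shows that $F$ is the minimal nonnegative solution. By Gronwall's lemma, any locally bounded solution of (\ref{eq:F}) is therefore the one given by $F$.

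Regard (\ref{eq:F}) as an analytic equation for $(v,x)\in L^\infty(0,\infty)\times\mathbb R$, with parameters $(y,\delta)$. Its linearisation at the origin is
\[
(v,x)\mapsto v-\lambda m*v+\lambda x\,\E\chi .
\]
By Lemma \ref{lem:ren}, $\E Y_t$ is a positive multiple of $e^{\alpha t}$ plus an integrable function. So for bounded $f$, the equation $v-\lambda m*v=f$ has a bounded solution exactly when $\hat f(\alpha)=0$. The linearisation is thus an isomorphism. The implicit function theorem gives an analytic solution $v^*$, $x^*(y,\delta)$ for small $(y,\delta)$. We write $F^*$ and $\Xi^*$ for the corresponding functions.

To first order, $v^*=\delta v_1+yv_2$, $x^*=\delta x_1+yx_2$ and $\Xi^*=\delta\Xi_1+y\Xi_2$, where
\begin{align*}
x_1&=\frac1{\lambda\alpha\hat\chi(\alpha)},& v_1-\lambda m*v_1&=1-\lambda x_1\E\chi,&\Xi_1&=x_1\chi-b*v_1,\\
x_2&=-\frac{\hat b(\alpha)}{\hat\chi(\alpha)},& v_2-\lambda m*v_2&=-\lambda(m+x_2\E\chi),&\Xi_2&=x_2\chi+b-b*v_2 .
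\end{align*}
The functions $v_1+1/(R_0-1)$ and $v_2$ are bounded and solve $v=\lambda m*v$ for $t\ge1$. By Lemma \ref{lem:ren} they tend to $0$.

The Laplace transform of (\ref{eq:F}) at $\alpha$ reads
\[
x^*\hat\chi(\alpha)+y\hat b(\alpha)=\frac\delta{\lambda\alpha}-\int_0^\infty e^{-\alpha t}\,\E[e^{\Xi^*}-1-\Xi^*]\,dt .
\]
With $I_{jk}=\int_0^\infty e^{-\alpha t}\E[\Xi_j(t)\Xi_k(t)]\,dt$, we obtain
\begin{equation}\label{eq:xstar}
x^*=\delta x_1+yx_2-\frac{I_{11}\delta^2+2I_{12}\delta y+I_{22}y^2}{2\hat\chi(\alpha)}+O\big((\delta+|y|)^3\big).
\end{equation}

\subsection{An identity forced by the geometric law}

Consider the convex function
\[
\Phi(x,y)=\int_0^\infty\E[e^{xX_t+yY_t};X_t>0,D>t]\,dt .
\]
By Lemma \ref{lem:dur} and $T\le1$, the function $1-h-\Prob(X_t=0,D>t)$ is integrable. So $\Phi$ differs from $\lambda^{-1}\int_0^\infty(\theta-v)$ by a finite amount that does not depend on $(x,y)$.

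Let $\alpha'$ be the root of $\lambda\E[e^{\delta A/(R_0-1)}\int_0^1b(a)e^{-\alpha'a}da]=1$. Then
\[
\alpha'=\alpha+\delta\alpha_1+O(\delta^2),\qquad\alpha_1=-\frac{\E[A\int_0^1b(a)e^{-\alpha a}\,da]}{(R_0-1)\hat b'(\alpha)} .
\]

\begin{lemma}\label{lem:log}
For small $\delta>0$, $\Phi$ is finite on $\mathcal O=\{(x,y):|y|<\delta^2,\ x<x^*(y,\delta)\}$. As $\eta\downarrow0$, the upper and lower limits of $\Phi(x^*(0,\delta)-\eta,0)/\log(1/\eta)$ are both equal to
\[
\frac{\theta+\delta/(R_0-1)}{\lambda\alpha'}+O(\delta^2).
\]
\end{lemma}

\begin{proof}
Let $|y|<\delta^2$ and $x=x^*-\eta$ with $0<\eta\le1$. The difference $\Delta=F^*-F$ is nonnegative and bounded, and it solves
\begin{equation}\label{eq:Delta}
\Delta=\E\big[e^{\Xi^*}(1-e^{-\eta\chi-\lambda b*\Delta})\big].
\end{equation}
Beyond some time $t'\ge1$, which depends on $\delta$, we have $v^*=-\delta/(R_0-1)+O(\delta^2)$ and $\Xi^*=\delta A/(R_0-1)+O(\delta^2)$. For $t\ge t'$, the kernel $\lambda\E[e^{\Xi^*(t)}b(a)]$ therefore lies between two kernels $k_-(a)$ and $k_+(a)$ that do not depend on $t$ and have growth rates $\alpha_\pm=\alpha'+O(\delta^2)$. Using $1-e^{-z}\le z$ in (\ref{eq:Delta}) gives
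\begin{equation}\label{eq:up}
\Delta(t)\le C_\delta\,\eta e^{\alpha_+t}.
\end{equation}

For a lower bound, (\ref{eq:Delta}) gives $\Delta\ge c\eta\,\E\chi+c\,m*\Delta$. By (P), after increasing $t'$, we have $\Delta\ge c_\delta\eta$ on $[t'-1,t']$. Consider $f=f_0/(1+Kf_0)$ with $f_0(t)=c_\delta\eta e^{\alpha_-(t-t')}$. For $a\ge0$ it satisfies
\[
f(t)\ge f(t-a)\ge e^{-\alpha_-a}f(t)\big(1+Kf(t)(1-e^{-\alpha_-a})\big).
\]
Since $\int k_-(a)e^{-\alpha_-a}da=1$, it follows that for $t\geq t'$,
\[
\E\big[e^{\Xi^*}(1-e^{-\lambda b*f})\big]\ge f+(cK-C)f^2 .
\]
Fix $K$, independent of $\delta$, with $cK\ge C$. Equation (\ref{eq:Delta}) preserves order, so $\Delta\ge f$ from time $t'-1$ on.

Hence there is a time $t_-=\alpha_-^{-1}\log(1/\eta)+O_\delta(1)$, with $t_-\ge t'$, such that $\Delta\ge1/(2K)$ on $[t_--1,t_-]$. On that interval $v=v^*+\lambda\Delta\ge0$ if $\delta$ is small. Comparison with (\ref{eq:u}) gives $v(t_-+t)\ge u_1(t)$ for all $t\ge0$, and $\theta-u_1$ is integrable. Before $t_-$ we use $v\ge v^*$. Thus
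\[
\lambda\Phi\le\big(\theta+\delta/(R_0-1)+O(\delta^2)\big)\,t_-+O_\delta(1).
\]
For the reverse inequality, restrict the integral defining $\Phi$ to $t\le\alpha_+^{-1}\log(1/\eta)$. On this range $\int\Delta=O_\delta(1)$ by (\ref{eq:up}).
\end{proof}

Fix a small $\delta$ and write $x^*=x^*(0,\delta)$ and $\bar b=-\partial_yx^*(0,\delta)>0$. As $x\uparrow x^*$, we have $\Phi(x,0)\to\infty$, and so $\partial_x\Phi(x,0)\to\infty$. For every $Q\in\mathcal O$, convexity gives
\[
\nabla\Phi(x,0)\cdot\big(Q-(x,0)\big)\le\Phi(Q).
\]
Every limit of $\nabla\Phi/|\nabla\Phi|$ is therefore an outward normal of $\mathcal O$ at $(x^*,0)$. The boundary is smooth there, so
\[
\partial_y\Phi(x,0)/\partial_x\Phi(x,0)\to\bar b.
\]

We now use the geometric law. For some $\rho\in[0,1)$,
\[
\delta\,\partial_y\Phi(x,0)=\E[e^{xX_D};D<\infty]=\frac{h(1-\rho)e^x}{1-\rho e^x}.
\]
The left side is finite for $x<x^*$ and diverges as $x\uparrow x^*$, so $\rho=e^{-x^*}$. Consequently
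\[
\partial_x\Phi(x^*-\eta,0)\sim\frac{h(e^{x^*}-1)}{\delta\bar b\,\eta}\qquad(\eta\downarrow0).
\]
Integrate this, compare with Lemma \ref{lem:log}, and use $\lambda h=\theta-\delta$. We get
\[
\frac{\alpha'(e^{x^*}-1)}{\delta\bar b}=\frac{\theta+\delta/(R_0-1)}{\theta-\delta}+O(\delta^2).
\]
Let $\theta_0$ be the positive root of $\Psi$, so that $\theta=\theta_0+O(\delta)$ and
\begin{equation}\label{eq:comp}
S(\theta_0)=1/\lambda=\hat b(\alpha).
\end{equation}
Both sides of the preceding identity tend to $1$ as $\delta\downarrow0$. By (\ref{eq:xstar}), their terms of order $\delta$ give
\begin{equation}\label{eq:key}
\frac{R_0}{(R_0-1)\theta_0}=\frac{\alpha_1}\alpha+\frac{x_1}2-\frac{\lambda\alpha}2I_{11}-\lambda I_{12}.
\end{equation}
This holds for all small $\alpha>0$.

\subsection{Analytic continuation and proof of (a)}

The functions $\hat b$, $\hat\chi$ and $S$ are entire. Let $\Omega$ be the complex plane with the zeros of $\hat b$, $\hat b'$, $\hat\chi$ and $\hat b-\hat b(0)$ removed. These zeros form a closed discrete set, so $\Omega$ is connected. Take $\alpha\in\Omega$ as the variable and put $\lambda=1/\hat b(\alpha)$. Then $R_0$, $1/(R_0-1)$, $x_1$, $x_2$ and $\alpha_1$ are analytic on $\Omega$.

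\begin{lemma}
The functions $I_{jk}$ extend meromorphically to $\Omega$.
\end{lemma}

\begin{proof}
Given $f\in L^2[0,1]$, extend it to $t>1$ by the equation $f=\lambda m*f$, and put $\mathcal Tf=f(1+\cdot)|_{[0,1]}$. The operator $\mathcal T$ is compact and depends analytically on $\alpha\in\Omega$. Let $e_\alpha(t)=e^{\alpha t}$, and define
\[
\Pi f=\frac{\ell(f)}{\ell(e_\alpha)}\,e_\alpha,\qquad\ell(f)=\int_0^1e^{-\alpha t}\int_t^1m(a)f(1+t-a)\,da\,dt .
\]
Since $\ell(e_\alpha)=-e^\alpha\hat b'(\alpha)$, the operator $\Pi$ is analytic on $\Omega$. For small real $\alpha>0$, Lemma \ref{lem:ren} gives $\mathcal T^n=e^{\alpha n}\Pi+O(e^{-\gamma_0n/2})$ in norm. For such $\alpha$, the compact operator
\[
\mathcal S=(\mathcal T-e^\alpha\Pi)\oplus1\quad\text{on}\quad L^2[0,1]\oplus\mathbb C
\]
has spectral radius $1$.

Put $o_1=-1/(R_0-1)$, $o_2=0$ and $f_j=((v_j-o_j)|_{[0,1]},o_j)$. The Neumann series on $[0,1]$ shows that $f_j$ is analytic on $\Omega$. For small real $\alpha>0$ the function $v_j-o_j$ is bounded, so $\Pi$ annihilates the first component of $f_j$. Hence $\mathcal S^nf_j=((v_j-o_j)(n+\cdot)|_{[0,1]},o_j)$.

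For $t\in[n+1,n+2]$, the variable $\Xi_j(t)=-b*v_j(t)$ is a bounded linear functional of $\mathcal S^nf_j$. This functional depends only on $b$, $t-n$ and, analytically, $\alpha$. Summing over $n$ gives
\[
I_{jk}=\int_0^1e^{-\alpha t}\E[\Xi_j\Xi_k]\,dt+\mathcal B\Big((1-e^{-\alpha}\mathcal S\otimes\mathcal S)^{-1}f_j\otimes f_k\Big).
\]
Here $\mathcal B$ is a bounded linear functional on the Hilbert tensor product. Both $\mathcal B$ and the first term are analytic on $\Omega$.

The analytic Fredholm theorem \cite[Theorem VI.14]{RS} says the following. If $\mathcal C(\alpha)$ is an analytic family of compact operators on a connected domain, and $1-\mathcal C(\alpha)$ is invertible at one point, then its inverse is meromorphic on the domain. It applies to $\mathcal C=e^{-\alpha}\mathcal S\otimes\mathcal S$, whose spectral radius is less than $1$ for small $\alpha>0$.
\end{proof}

By (\ref{eq:key}), $\theta_0$ extends to a meromorphic function of $\alpha\in\Omega$. By the identity theorem, (\ref{eq:comp}) remains true away from its poles.

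Suppose that $\theta_0$ had a pole or an isolated essential singularity. The image of every punctured neighbourhood of that point would then be dense near $\infty$, where the nonconstant entire function $S$ is unbounded. But $S\circ\theta_0=\hat b$ is locally bounded. So $\theta_0$ has no poles in $\Omega$. The points outside $\Omega$ are then isolated singularities, and they are removable for the same reason. Thus $\theta_0$ is entire.

P\'olya's theorem \cite{Pol} states that if $f$ and $g$ are entire and $f\circ g$ has finite order, then $g$ is a polynomial or $f$ has order zero. Both $S$ and $\hat b$ have order $1$, being Laplace transforms of nonzero, nonnegative functions with bounded support. So $\theta_0$ is a polynomial. A polynomial of degree $n$ would give $\hat b$ order $n$, so the degree is $1$. As $\alpha\downarrow0$ we have $\theta_0\downarrow0$, and hence $\theta_0=\alpha/c$ for some $c>0$. Then $\hat b(\alpha)=S(\alpha/c)$, which is the Laplace transform of $c\,\Prob(A>ca)$. This proves (a).

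\subsection{Deterministic infectivity functions}

If $b_0$ is constant, the law is geometric by \cite{TB}. For the converse, set $b_0=0$ beyond $\operatorname{ess\,sup}T$. Let $B(a)=\int_0^ab_0$ and $\Sigma(x)=\E\min(A,x)$. Since $A=B(T)$, part (a) gives
\[
\Sigma(B(a))=\int_0^am=\Sigma(ca).
\]
The function $\Sigma$ is strictly increasing up to $\operatorname{ess\,sup}A=B(\infty)$ and constant afterwards. Hence $B(a)=\min(ca,B(\infty))$. In other words, $b_0=c\ind_{[0,l)}$ almost everywhere, for some $0<l\le\operatorname{ess\,sup}T$. We absorb $c$ into the rates. It remains to prove that $\Prob(T>l)=0$.

Let $a_k(z)=\int_0^\infty e^{-zt}\phi_{k,k-1}(t)\,dt$. By (\ref{eq:series}), $a_k(\delta)=\lim_{\lambda\downarrow0}\lambda^{1-k}P_k/\delta$, and $a_1=S$. Each individual has $A\le l$, so $\phi_{k,k-1}$ vanishes beyond $kl$. Thus $a_k$ is entire and
\[
|a_k(z)|\le(el)^ke^{kl\max(-\re z,0)} .
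\]
The geometric law gives $a_k=S\rho^{k-1}$, where $\rho=a_2/S$. Take $k$-th roots and let $k\to\infty$. This shows that $\rho$ is entire, with $|\rho(z)|\le el\,e^{l\max(-\re z,0)}$.

If only the individuals of age less than $l$ were counted, the model would be a standard $SIR$ epidemic, and \cite{TB} would give $a_2=S^2$. The only other contribution to $a_2$ occurs when the second individual is detected at age $a<l$ while the index case is still infected, at age $l+x$ with $0<x<a$. Therefore
\[
a_2(z)-S(z)^2=e^{-zl}\int_0^le^{-za}\,\Prob(T>a)\Gamma(a)\,da,\qquad\Gamma(a)=\int_0^a\Prob(T>l+x)\,dx .
\]
It follows that
\[
e^{zl}\big(\rho(z)-S(z)\big)=\frac{\int_0^le^{-za}\,\Prob(T>a)\Gamma(a)\,da}{\int_0^le^{-za}\,\Prob(T>a)\,da}.
\]
The left side is entire, of exponential type, and bounded on $\re z\le0$. The right side is bounded on the positive real axis and tends to $0$ along it. The Phragm\'en--Lindel\"of principle, applied in the two remaining quadrants, shows that the function is bounded. It is therefore constant, and so zero. Hence $\Gamma=0$ on $[0,l]$, and $\Prob(T>l)=0$. This completes the proof of Theorem \ref{thm:rigid}.\qed

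\section{Possible applications}\label{sec:appl}

\subsection{Predicting the hidden size of an outbreak}

Under the assumptions of Theorem \ref{thm:main}, the probability that more than $xM$ individuals are counted at the first detection is $e^{-x}+O(M^{-\gamma})$. For fixed $R_0>1$ and $\delta\to0$, formula (\ref{eq:par}) reduces to
\[
M\sim\frac{\alpha\,\hat\chi(\alpha)}{\delta\,\hat d(\alpha)} .
\]
If the counted individuals are those who would test positive, and the population is tested at random, then $d=\chi$. We obtain $M\sim\alpha/\delta$, the rule of thumb of \cite{Par}.

For the cumulative count, $M\sim1/(\delta\hat d(\alpha))$. With detections modelled as Poisson events, this gives an asymptotic answer to the question in \cite{Czu}: the cumulative size is geometric up to a vanishing error, whatever the age dependence of detection allowed by Assumption A.

The rule of thumb fails near $R_0=1$, but (\ref{eq:par}) remains valid. At $R_0=1$, in case (i), it gives
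\[
M\sim\frac{\hat\chi(0)}{T_g}\sqrt{\frac{\sigma^2}{2\delta\hat d(0)}},
\]
where $T_g=\lambda\int_0^\infty am(a)\,da$ is the mean generation time and $\sigma^2=\lambda^2\E A^2$ is the variance of the number of secondary cases.

\subsection{Inference from sizes at detection}

Take two diseases that satisfy the assumptions of Theorem \ref{thm:main}, with any two values $R_0\ge1$. Their detection rates can be chosen to give the same large value of $M$. The laws of $k$ independent sizes at first detection then differ by at most $CkM^{-\gamma}$ in total variation. With $o(M^\gamma)$ outbreaks, no test can tell the two diseases apart. The obstacle to inference noted in \cite{TB} is thus not special to the $SIR$ model.

\section{Extensions, limitations and questions}\label{sec:lim}

We have not optimised $\gamma$, and the constants in Theorem \ref{thm:main} depend on the life history and on the range of $\lambda$. The theorem does not cover heavy-tailed durations, several host types, or cumulative counts near $R_0=1$. It concerns the branching process, and we give no error bound for finite populations.

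Theorem \ref{thm:rigid} is false without some restriction on the duration. If removal occurs at a rate proportional to infectivity, and removal is certain, then the time change of \cite{TB} produces an $M/M/1$ queue and a geometric law. We have not proved that, among deterministic infectivity functions, these models and the $SIR$ models are the only examples when the duration is unbounded. For random infectivity, part (a) is a necessary condition, and we do not claim that it is sufficient. Finally, the theorem leaves room for exact geometricity on a null set of rates. It would be interesting to know whether this can happen for a bounded, deterministic, nonconstant infectivity function.

\begin{thebibliography}{99}
\bibitem{BD} F.~Ball and P.~Donnelly. Strong approximations for epidemic models. \emph{Stochastic Process. Appl.} 55 (1995), 1--21.
\bibitem{Czu} P.~Czuppon, E.~Schertzer, F.~Blanquart and F.~D\'ebarre. The stochastic dynamics of early epidemics: probability of establishment, initial growth rate, and infection cluster size at first detection. \emph{J. R. Soc. Interface} 18 (2021); arXiv:2011.08966.
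\bibitem{Gri} S.~Grishechkin. On a relationship between processor-sharing queues and Crump--Mode--Jagers branching processes. \emph{Adv. Appl. Probab.} 24 (1992), 653--698.
\bibitem{IKM} A.~Iksanov, K.~Kolesko and M.~Meiners. Asymptotic fluctuations in supercritical Crump--Mode--Jagers processes. \emph{Ann. Probab.} 52 (2024).
\bibitem{KZB} O.~Kella, B.~Zwart and O.~Boxma. Some time-dependent properties of symmetric $M/G/1$ queues. \emph{J. Appl. Probab.} 42 (2005), 223--234.
\bibitem{Kit} M.~Yu.~Kitaev. The $M/G/1$ processor-sharing model: transient behavior. \emph{Queueing Systems} 14 (1993), 239--273.
\bibitem{LT} A.~Lambert and P.~Trapman. Splitting trees stopped when the first clock rings and Vervaat's transformation. \emph{J. Appl. Probab.} 50 (2013), 208--227.
\bibitem{LP} C.~Lef\`evre and P.~Picard. On the outcome of epidemics with detections. \emph{J. Appl. Probab.} 54 (2017), 890--904.
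\bibitem{LZJ} M.~Lv, J.~Zhang and Z.~Jin. Infectious disease horizon in emerging infectious diseases. arXiv:2611.16675 (2026).
\bibitem{Ner} O.~Nerman. On the convergence of supercritical general (C-M-J) branching processes. \emph{Z. Wahrsch. Verw. Gebiete} 57 (1981), 365--395.
\bibitem{Par} S.~Parnell, T.~R.~Gottwald, N.~J.~Cunniffe, V.~Alonso Chavez and F.~van den Bosch. Early detection surveillance for an emerging plant pathogen: a rule of thumb to predict prevalence at first discovery. \emph{Proc. R. Soc. B} 282 (2015).
\bibitem{Pol} G.~P\'olya. On an integral function of an integral function. \emph{J. London Math. Soc.} 1 (1926), 12--15.
\bibitem{RS} M.~Reed and B.~Simon. \emph{Methods of Modern Mathematical Physics I: Functional Analysis}. Academic Press, 1980.
\bibitem{Sto} C.~Stone. On moment generating functions and renewal theory. \emph{Ann. Math. Statist.} 36 (1965), 1298--1301.
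\bibitem{Tak} L.~Tak\'acs. \emph{Introduction to the Theory of Queues}. Oxford University Press, 1962.
\bibitem{TB} P.~Trapman and M.~C.~J.~Bootsma. A useful relationship between epidemiology and queueing theory: the distribution of the number of infectives at the moment of the first detection. \emph{Math. Biosci.} 219 (2009), 15--22; arXiv:0812.4135.
\end{thebibliography}
\end{document}
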